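# A SHORT ANALYSIS OF STATE-AWARE DIRECT SEARCH FOR DR-SUBMODULAR MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the main theorem on state-aware direct search (SDS) for continuous DR-submodular maximization over polytopes. The theorem says that $O(\epsilon^{-2})$ expected iterations suffice for the factors $1-e^{-1}$, $(1-h)/4$, and $e^{-1}$ in the monotone, general nonmonotone, and down-closed nonmonotone regimes. Our key observation is that a feasible point, moved slightly toward the interior, defines a direction in the approximate tangent cone. This replaces both polyhedral error bounds of the original proof and lets one slope estimate handle both states of the algorithm. The hitting time then follows from one telescoping sum, and the three factors from one integration. The proof needs a slightly weaker parameter condition and also yields the $O(\epsilon^{-3})$ and $O(\epsilon^{-4})$ value-oracle bounds.

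## 1 INTRODUCTION

Direct search optimizes a function by testing trial steps and adapting their length, which suits objectives known only through their values. Anonymous (2026) introduced SDS for DR-submodular objectives over polytopes. It polls directions supplied by the nearby constraints and falls back on a gradient estimate when those constraints are degenerate. The method runs on the non-oblivious objectives of Zhang et al. (2022; 2024) and Lu et al. (2026). The main result of that paper, its Theorem 3.5, bounds the expected time to reach an approximately stationary point and certifies the value of the output.

The original hitting-time proof has twelve intermediate statements. It imports the error bound of Hoffman (1952) and a normal-cone bound of Kolda et al. (2006), and it adapts the renewal–reward argument of Blanchet et al. (2019). Renewal theory is already known to be avoidable. Gratton et al. (2015) and Cartis & Scheinberg (2018) count small and large steps directly when function values are exact. Dzahini et al. (2026, Theorem 2.1) do so with noisy values, for reciprocal expansion and contraction factors. The simplest proof we can assemble from the literature therefore extends their count to general factors and inserts it into the original analysis. That proof keeps both polyhedral bounds and the case distinctions built on them. We ask: *can this remaining machinery be removed as well?*

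It can. Our proof uses only calculus, conditional expectation, and elementary convexity. Table 1 compares the three arguments.

Table 1: Proofs of the main theorem. Numbers in the second column refer to Anonymous (2026).

| Step | Original proof | With direct counting | This paper |
|---|---|---|---|
| From the cone to stationarity | Two imported polyhedral bounds (B.2, B.3) | Unchanged | One convex combination |
| Success of small steps | Four cases (B.6–B.10) | Unchanged | One slope estimate |
| Drift of the merit function | Five cases (B.4, B.12) | Unchanged | Sum of two inequalities |
| Hitting time | Auxiliary walk and renewals (B.5, B.11) | Square summability, then a count | One telescoping sum |
| Approximation factors | Three derivations (A.2, A.3) | Unchanged | One lemma, one integration |

**Contribution.**

- We bound stationarity by the projected gradient through an explicit convex combination (Lemma B.1). The two polyhedral condition numbers of the original proof are replaced by the inradius.
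- We prove the main theorem in full from three short lemmas and one potential (Theorem 3.2). A factor $p_f$ drops out of its first parameter condition.
- We recover the value-oracle bounds with one estimator analysis for all three objectives (Theorem 4.1). The main theorem does not depend on this part.

Several ingredients are borrowed. Shrinking toward an interior point is familiar from error bounds (Robinson, 1975) and bandit optimization (Flaxman et al., 2005). Our merit function is a rescaling of the original one, and the cancellation behind its drift appears in Ding et al. (2025, Lemma 3.1). Akimoto et al. (2018) add logarithmic stepsize penalties to a potential. Our logarithmic term is a potential form of the count of Dzahini et al. (2026), and we claim no novelty for avoiding renewals. The approximation inequalities and their integrating factors are due to Zhang et al. (2022; 2024) and Lu et al. (2026); we merge their proofs.

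**Organization.** Section 2 fixes the setting. Section 3 states the algorithm and the main theorem, Section 4 treats oracle calls, and Section 5 concludes. Appendices A and B contain the entire proof of the main theorem, and Appendix C proves the oracle bounds.

## 2 PRELIMINARY

**Problem setting.** The goal is to maximize $f$ over a nonempty polytope
$$\mathcal P=\{x\in\mathbb R^n: Ax=b,\ s_i(x)\ge0\text{ for all }i\}\subseteq[0,1]^n,$$
where the finitely many slacks $s_i$ are affine. On a neighborhood $\mathcal U$ of the cube, $f$ is $L$-Lipschitz and has a Lipschitz gradient. On the cube it is nonnegative and DR-submodular, that is, $\nabla f(x)\ge\nabla f(y)$ whenever $x\le y$. Write $\mathrm{OPT}=\max_{\mathcal P}f$ and $D^*=\max\{\operatorname{diam}\mathcal P,1\}$.

Let the columns of $W\in\mathbb R^{n\times r}$ be an orthonormal basis of $\mathrm{Null}(A)$. Define the reduced normals $a_i\in\mathbb R^r$ by $s_i(x+Wv)=s_i(x)-\langle a_i,v\rangle$.

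**Non-oblivious objectives.** Let $\underline x$ minimize $\|\cdot\|_\infty$ over $\mathcal P$, and put $h=\|\underline x\|_\infty$. Each regime comes with a path, a weight, and a factor. Exponentials of vectors and the product $\odot$ are componentwise.

| Regime | Path $u_z(x)$ | Weight $\omega(z)$ | Factor $\alpha$ |
|---|---|---|---|
| (M) $f$ monotone, $f(\mathbf 0)=0$ | $zx$ | $e^{z-1}$ | $1-e^{-1}$ |
| (G) general $f$ and $\mathcal P$ | $\underline x+\frac z2(x-\underline x)$ | $2(2-z)^{-3}$ | $(1-h)/4$ |
| (D) $\mathcal P$ down-closed | $\mathbf 1-e^{-zx}$ | $e^{z-1}/(1-e^{-1})$ | $e^{-1}$ |

The starting point $u_0$ does not depend on $x$. The three objectives searched by SDS are
$$F(x)=\int_0^1F_z(x)\,dz,\qquad F_z(x)=\frac{\omega(z)}z\big[f(u_z(x))-f(u_0)\big].\tag{1}$$
On $\mathcal P$, the gradient $\nabla F$ is bounded in norm by some $L_f>0$ and is $L_g$-Lipschitz (Appendix A.1). The output associated with $x\in\mathcal P$ is $u_1(x)$. It is feasible by convexity in (M) and (G), and because $\mathbf 0\le\mathbf 1-e^{-x}\le x$ in (D).

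**Stationarity.** For a target error $\epsilon>0$, set
$$\pi(x)=\max_{y\in\mathcal P,\ \|y-x\|\le1}\langle\nabla F(x),y-x\rangle,\qquad\varepsilon=\frac\epsilon{D^*},\qquad\tau=\frac\varepsilon{4D^*}.$$

## 3 STATE-AWARE DIRECT SEARCH AND ITERATION COMPLEXITY

### 3.1 Why an Interior Point?

At a point $x\in\mathcal P$ with radius $\delta$, constraint $i$ is *active* if $s_i(x)\le\delta\|a_i\|$. SDS takes its directions from the approximate tangent cone
$$T(x,\delta)=\{v\in\mathbb R^r:\langle a_i,v\rangle\le0\text{ for every active }i\}.$$
For a unit vector $d$ in this cone, $x+\delta Wd$ is feasible: active slacks do not decrease, and the others lose at most $\delta\|a_i\|$.

The difficulty is that $\pi(x)$ involves all feasible points $y$, and the direction toward $y$ may decrease an active slack. Active slacks are only $O(\delta)$, however, so moving $y$ inward by $O(\delta)$ repairs all of them at once.

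To make this precise, fix $c\in\mathcal P$ and $\rho>0$ such that, for every $i$,
$$s_i\equiv0\text{ on }\mathcal P\qquad\text{or}\qquad s_i(c)\ge\rho\|a_i\|.\tag{2}$$
Such a pair always exists. Take $c$ to be the average of the vertices, so that a slack vanishing at $c$ vanishes on $\mathcal P$, and then take $\rho$ small. When $\mathcal P$ has dimension $r$, one may use the center and radius of a largest inscribed $r$-dimensional ball.

### 3.2 Algorithm and Iteration Complexity

SDS labels each pair $(x,\delta)$ *nondegenerate* or *degenerate* by a rank test on the active normals. Our proof holds for any labeling determined by the active set.

> **Algorithm 1** (SDS; Anonymous, 2026). Fix $X_0\in\mathcal P$, $\Delta_0=\delta_0\in(0,\delta_{\max}]$, $\theta\in(0,1)$, $\beta,\gamma>1$, and $\varepsilon_f>0$. At iteration $k=0,1,\dots$, write $T_k=T(X_k,\Delta_k)$ and $g_k=W^\top\nabla F(X_k)$, and let $P_k$ be Euclidean projection onto $T_k$.
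>
> 1. In a nondegenerate state, draw a finite set $\mathfrak D_k$ of unit vectors in $T_k$. In a degenerate state, form an estimate $G_k$ of $g_k$; take $\mathfrak D_k=\{P_kG_k/\|P_kG_k\|\}$ if $\|P_kG_k\|>\tau$, and $\mathfrak D_k=\emptyset$ otherwise.
> 2. For each $d\in\mathfrak D_k$ in turn, form an estimate $\widetilde A_{k,d}$ of $A_{k,d}=F(X_k+\Delta_kWd)-F(X_k)$. Accept the first $d$ with $\widetilde A_{k,d}\ge\gamma\varepsilon_f\Delta_k^2$.
> 3. If some $d$ is accepted, set $X_{k+1}=X_k+\Delta_kWd$ and $\Delta_{k+1}=\min\{\beta\Delta_k,\delta_{\max}\}$. Otherwise set $X_{k+1}=X_k$ and $\Delta_{k+1}=\theta\Delta_k$.

Let $\mathcal F_{k-1}$ be the history before iteration $k$, and let $\mathcal F_{k-1/2}$ also include step 1. As in the original analysis, $\widetilde A_{k,d}$ is defined for every candidate, even if it is never computed. Put
$$E_k=\max_{d\in\mathfrak D_k}|\widetilde A_{k,d}-A_{k,d}|,\qquad J_k=\{E_k\le\varepsilon_f\Delta_k^2\},$$
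with $E_k=0$ for an empty poll. Fix $\kappa\in(0,1)$, and let $R_k\in\mathcal F_{k-1/2}$ be the event that step 1 is reliable:

- in a nondegenerate state, $P_kg_k=0$ or some $d\in\mathfrak D_k$ has $\langle g_k,d\rangle\ge\kappa\|P_kg_k\|$;
- in a degenerate state, $\|G_k-g_k\|\le\varepsilon_g:=\frac{1-\kappa}{1+\kappa}\tau$.

In this notation, Assumption 3.4 of Anonymous (2026) reads as follows.

**Assumption 3.1** (Reliability). *There are $p_d,p_f\in(0,1]$ such that, almost surely for every $k$,*
$$\mathbb P(R_k\mid\mathcal F_{k-1})\ge p_d,\qquad\mathbb P(J_k\mid\mathcal F_{k-1/2})\ge p_f,\qquad\mathbb E[\mathbf 1_{J_k^c}E_k\mid\mathcal F_{k-1/2}]\le(1-p_f)\varepsilon_f\Delta_k^2.$$

Our bound involves a threshold radius and a nonnegative merit function:
$$\bar\delta=\min\Big\{\rho,\ \frac{\delta_{\max}}\beta,\ \frac{2\rho\tau}{L_f},\ \frac{2\kappa\tau}{L_g/2+(\gamma+1)\varepsilon_f}\Big\},\qquad\Phi_k=\frac{\max_{\mathcal P}F-F(X_k)}{\varepsilon_f}+\frac{\gamma-1}{\beta^2-\theta^2}\Delta_k^2.\tag{3}$$

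**Theorem 3.2** (Iteration complexity and approximation). *Let $T_\varepsilon=\inf\{k\ge0:\pi(X_k)\le\varepsilon\}$ and $p=p_dp_f$. Suppose that Assumption 3.1 holds and that*
$$M:=\frac{(\gamma-1)(1-\theta^2)}{\beta^2-\theta^2}-(1-p_f)>0,\qquad\mu:=p\log\beta+(1-p)\log\theta>0.$$
*Then, in each of the three regimes,*
$$\mathbb E[T_\varepsilon]\le\frac1\mu\left(\frac{p\log(\beta/\theta)\,\Phi_0}{M\bar\delta^2}+\log\frac{\delta_{\max}}{\delta_0}\right),\tag{4}$$
*so $\mathbb E[T_\varepsilon]=O(\varepsilon^{-2})=O(\epsilon^{-2})$. Almost surely, the feasible output satisfies*
$$f\big(u_1(X_{T_\varepsilon})\big)\ge\alpha\,\mathrm{OPT}-\epsilon.$$

The original theorem assumes $\mu>0$ and $(1-p_f)(\beta^2-\theta^2)<p_f(\gamma-1)(1-\theta^2)$. The latter implies $M>0$ because $p_f\le1$, so Theorem 3.2 contains it.

The proof adds two drifts. The merit function falls by $M\Delta_k^2$ in expectation. Before $T_\varepsilon$, the quantity $-\log\Delta_k$ falls by $\mu$, up to an error proportional to $\Delta_k^2$. A weighted sum of the two therefore falls by $\mu$ at every radius. Appendix B gives the details.

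## 4 CONSTRUCTIONS AND VALUE-ORACLE COMPLEXITY

With (1), the estimators of Anonymous (2026) take the same form in all regimes. Each estimates a difference $F(x')-F(x)$, in which $f(u_0)$ cancels. This gives $\widetilde A_{k,d}$ directly, and it gives $G_k$ through centered differences of a small radius $\eta$ along the columns of $W$.

**Exact value oracle.** Replace $F$ by the midpoint sum $F^N=\frac1N\sum_{i=1}^NF_{(i-1/2)/N}$. Here $p_f=1$.

**Stochastic value oracle.** A query returns an unbiased estimate $\widehat f(x,\xi)$ of $f(x)$. Two queries may share $\xi$, and $\operatorname{Var}[\widehat f(x,\xi)-\widehat f(y,\xi)]\le D_2\|x-y\|^2$ on $\mathcal U$. Let $\bar\omega=\int_0^1\omega$, draw $\zeta$ with density $\omega/\bar\omega$ independently of $\xi$, and average $m$ independent copies of
$$Y=\frac{\bar\omega}\zeta\big[\widehat f(u_\zeta(x'),\xi)-\widehat f(u_\zeta(x),\xi)\big].$$
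Here $p_d,p_f<1$, as in the original construction.

**Theorem 4.1** (Value-oracle complexity). *Let $j=1$ for the exact oracle and $j=2$ for the stochastic oracle. Suppose that $M,\mu>0$ and $q:=p\beta^{-j}+(1-p)\theta^{-j}<1$. Suppose also that the nondegenerate polling sets have $O(r)$ elements and meet the first requirement of Assumption 3.1. With the sample sizes of Appendix C, all of Assumption 3.1 holds, and the expected number of oracle calls before $T_\varepsilon$ is $O(r^j\varepsilon^{-2-j})$.*

The original paper takes such polling sets from Gratton et al. (2019), and we leave that choice unchanged. As there, the implied constants depend on the problem data and the parameters, including $\kappa$.

## 5 CONCLUSION

The guarantees of SDS need no polyhedral error bound. One inward shift shows that the approximate tangent cone contains a direction of slope $\Omega(\varepsilon)$ whenever the radius is small and the iterate is not stationary. Either state finds such a direction with fixed probability, and the rest of the iteration analysis does not refer to the state.

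## A NON-OBLIVIOUS OBJECTIVES

### A.1 Regularity

Each $u_z$ maps the cube into itself. By uniform continuity, all of them map a small compact convex neighborhood $\mathcal N$ of the cube into $\mathcal U$. For $x\in\mathcal N$ and $u=u_z(x)$, the chain rule gives
$$\nabla F_z(x)=\begin{cases}e^{z-1}\nabla f(u)&\text{(M)},\\ (2-z)^{-3}\nabla f(u)&\text{(G)},\\ \frac{e^{z-1}}{1-e^{-1}}(\mathbf 1-u)\odot\nabla f(u)&\text{(D)}.\end{cases}\tag{5}$$
Each expression is a product of bounded Lipschitz functions of $(z,x)\in[0,1]\times\mathcal N$. It is therefore bounded, and $K$-Lipschitz for some $K$. The integrand in (1) is bounded too, since $\|u_z(x)-u_0\|=O(z)$. Hence $\nabla F=\int_0^1\nabla F_z\,dz$ is bounded and $K$-Lipschitz on $\mathcal N$.

### A.2 From Stationarity to Approximation

The comparison inequality (7) below is standard; see Bian et al. (2017), Buchbinder & Feldman (2024), and Lu et al. (2026) for versions of it. We prove it once and use it in all three regimes.

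**Lemma A.1** (Certificate). *In each regime, $f(u_1(x))\ge\alpha\,\mathrm{OPT}-D^*\pi(x)$ for every $x\in\mathcal P$.*

*Proof.* Let $y$ maximize $f$ over $\mathcal P$. By DR-submodularity, the derivative of $f$ is nonincreasing along any segment of the cube with comparable endpoints $u,u'$. So $f$ is concave there, and
$$\langle\nabla f(u),u'-u\rangle\ge f(u')-f(u).\tag{6}$$

Given $u$ in the cube, take $u'=u+(\mathbf 1-u)\odot y=y+u\odot(\mathbf 1-y)$ and $t=\|u\|_\infty$. If $t>0$, then $u'=(1-t)y+ty'$, where $y'=y+(u/t)\odot(\mathbf 1-y)$ satisfies $y\le y'\le\mathbf 1$. Concavity and $f(y')\ge0$ give $f(u')\ge(1-t)f(y)$, which also holds when $t=0$. Thus
$$\langle\nabla f(u),(\mathbf 1-u)\odot y\rangle\ge(1-\|u\|_\infty)f(y)-f(u).\tag{7}$$
For monotone $f$, the factor $1-\|u\|_\infty$ can be replaced by $1$, because $u'\ge y$.

Now put $u=u_z(x)$ and $\varphi(z)=f(u_z(x))$, and let a dot denote $d/dz$. We claim that
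$$\sigma\langle\nabla F_z(x),y-x\rangle\ge\psi(z)f(y)-\frac d{dz}(w\varphi)\tag{8}$$
for some $\sigma\in(0,1]$ and functions $w\ge0$ and $\psi$ with $w(1)=1$ and $\int_0^1\psi=\alpha$. In each regime we compute the left side from (5).

**(M)** Take $\sigma=1$ and $w=\psi=e^{z-1}$. Here $\dot u=x$, $\nabla f\ge0$, and $y\ge(\mathbf 1-u)\odot y$. By the monotone form of (7), the left side is
$$w\big[\langle\nabla f(u),y\rangle-\dot\varphi\big]\ge w\big[f(y)-\varphi-\dot\varphi\big].$$

**(G)** Take $\sigma=1$, $w=(2-z)^{-2}$, and $\psi=(1-h)w/2$. Here $x-u=(2-z)\dot u$ and $1-\|u\|_\infty\ge(1-z/2)(1-h)$. Applying (6) with $u'=u\odot y$ gives $\langle\nabla f(u),u\odot y-u\rangle\ge-\varphi$. Adding this to (7), we find that the left side is
$$\frac{\langle\nabla f(u),y-u\rangle-(2-z)\dot\varphi}{(2-z)^3}\ge\frac{(1-z/2)(1-h)f(y)-2\varphi-(2-z)\dot\varphi}{(2-z)^3}.$$

**(D)** Take $\sigma=1-e^{-1}$, $w=e^{z-1}$, and $\psi=e^{-1}$. Here $\dot u=(\mathbf 1-u)\odot x$ and $1-\|u\|_\infty\ge e^{-z}$. By (7), the left side is
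$$w\big[\langle\nabla f(u),(\mathbf 1-u)\odot y\rangle-\dot\varphi\big]\ge w\big[e^{-z}f(y)-\varphi-\dot\varphi\big].$$

Each lower bound equals the right side of (8). Integrating (8) and dropping $w(0)\varphi(0)\ge0$ gives
$$\alpha f(y)-f(u_1(x))\le\sigma\langle\nabla F(x),y-x\rangle\le D^*\pi(x).$$
The last step holds because $x+(y-x)/D^*$ is admissible in the definition of $\pi(x)$, and $\pi(x)\ge0$. □

## B PROOF OF THE ITERATION-COMPLEXITY THEOREM

### B.1 The Polyhedral Bound

Projection onto a closed convex cone $T$ satisfies $\langle g-P_Tg,v\rangle\le0$ for all $v\in T$, with equality at $v=P_Tg$. Consequently,
$$\|P_Tg\|=\max\{\langle g,v\rangle:v\in T,\ \|v\|\le1\},\tag{9}$$
and $P_Tg/\|P_Tg\|$ attains the maximum when $P_Tg\ne0$. In particular, $\|P_Tg\|$ is 1-Lipschitz in $g$.

**Lemma B.1** (Inward shift). *Let $x\in\mathcal P$, $0<\delta\le\rho$, $T=T(x,\delta)$, and $g=W^\top\nabla F(x)$. Then*
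$$\pi(x)\le D^*\big(\|P_Tg\|+L_f\delta/\rho\big).$$

*Proof.* Given $y\in\mathcal P$, let $y'=y+(\delta/\rho)(c-y)\in\mathcal P$ and write $y'-x=Wv$. By (2), an active slack either vanishes on $\mathcal P$ or satisfies
$$s_i(y')\ge(\delta/\rho)s_i(c)\ge\delta\|a_i\|\ge s_i(x).$$
In both cases $\langle a_i,v\rangle=s_i(x)-s_i(y')\le0$, so $v\in T$. Since $\|v\|\le D^*$ and $\|y-y'\|\le D^*\delta/\rho$, equation (9) gives
$$\langle\nabla F(x),y-x\rangle=\langle g,v\rangle+\langle\nabla F(x),y-y'\rangle\le D^*\|P_Tg\|+L_fD^*\delta/\rho.\qquad\square$$

### B.2 Small Radii Expand

**Lemma B.2** (Expansion). *On the event $\{\pi(X_k)>\varepsilon,\ \Delta_k\le\bar\delta\}$,*
$$\mathbb P(\Delta_{k+1}=\beta\Delta_k\mid\mathcal F_{k-1})\ge p.$$

*Proof.* Conditioning first on $\mathcal F_{k-1/2}$ gives $\mathbb P(R_k\cap J_k\mid\mathcal F_{k-1})\ge p$. We show that $R_k\cap J_k$ forces the expansion.

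Since $\varepsilon=4D^*\tau$, $\Delta_k\le\rho$, and $L_f\Delta_k/\rho\le2\tau$, Lemma B.1 gives $\|P_kg_k\|>2\tau$. It follows that
$$\langle g_k,d\rangle\ge2\kappa\tau\quad\text{for some }d\in\mathfrak D_k.\tag{10}$$
In a nondegenerate state this is immediate from $R_k$. In a degenerate state, $\|P_kG_k\|>2\tau-\varepsilon_g>\tau$, so $d=P_kG_k/\|P_kG_k\|$ is polled. By (9) and $\varepsilon_g\le(1-\kappa)\tau$, it satisfies $\langle g_k,d\rangle\ge\|P_kG_k\|-\varepsilon_g>2\tau-2\varepsilon_g\ge2\kappa\tau$.

For this $d$, smoothness, $J_k$, and (3) give
$$\widetilde A_{k,d}\ge2\kappa\tau\Delta_k-(L_g/2+\varepsilon_f)\Delta_k^2\ge\gamma\varepsilon_f\Delta_k^2.$$
So $d$ or an earlier candidate is accepted. Finally, $\beta\Delta_k\le\delta_{\max}$ by (3). □

### B.3 Completion of the Proof

*Proof of Theorem 3.2.* Let $S_k$ be the indicator that iteration $k$ accepts a direction. Since $E_k\le\varepsilon_f\Delta_k^2+\mathbf 1_{J_k^c}E_k$, the acceptance test and the radius update give
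$$\begin{aligned}F(X_k)-F(X_{k+1})&\le-(\gamma-1)\varepsilon_f\Delta_k^2S_k+\mathbf 1_{J_k^c}E_k,\\ \Delta_{k+1}^2-\Delta_k^2&\le(\beta^2-\theta^2)\Delta_k^2S_k-(1-\theta^2)\Delta_k^2.\end{aligned}$$
Add these with the weights that define $\Phi_k$. The terms in $S_k$ cancel, and the last part of Assumption 3.1 yields
$$\mathbb E[\Phi_{k+1}-\Phi_k\mid\mathcal F_{k-1}]\le-M\Delta_k^2.\tag{11}$$

On the event $\{T_\varepsilon>k\}\in\mathcal F_{k-1}$, the conditional probability of $\Delta_{k+1}=\beta\Delta_k$ is at least $p(1-\Delta_k^2/\bar\delta^2)$. Indeed, Lemma B.2 applies whenever this number is positive. Since $\Delta_{k+1}\ge\theta\Delta_k$ always, on this event
$$\mathbb E\Big[\log\frac{\Delta_{k+1}}{\Delta_k}\Bigm|\mathcal F_{k-1}\Big]\ge\log\theta+p\Big(1-\frac{\Delta_k^2}{\bar\delta^2}\Big)\log\frac\beta\theta=\mu-\lambda M\Delta_k^2,\tag{12}$$
where $\lambda=p\log(\beta/\theta)/(M\bar\delta^2)$.

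Define
$$V_k=\lambda\Phi_k+\log(\delta_{\max}/\Delta_k).$$
Each $V_k$ is nonnegative and bounded, because $\theta^k\delta_0\le\Delta_k\le\delta_{\max}$. By (11) and (12), $\mathbb E[V_{k+1}\mid\mathcal F_{k-1}]\le V_k-\mu$ on $\{T_\varepsilon>k\}$. Therefore
$$\mu\,\mathbb P(T_\varepsilon>k)\le\mathbb E\big[V_k\mathbf 1_{\{T_\varepsilon>k\}}\big]-\mathbb E\big[V_{k+1}\mathbf 1_{\{T_\varepsilon>k+1\}}\big].\tag{13}$$
Summing over $k$ gives $\mu\,\mathbb E[T_\varepsilon]\le V_0$, which is (4).

If $\varepsilon\ge L_f$, then $T_\varepsilon=0$. Otherwise $\bar\delta$ is at least a constant multiple of $\varepsilon$, so (4) is $O(\varepsilon^{-2})$. In particular, $T_\varepsilon$ is almost surely finite, and Lemma A.1 at $X_{T_\varepsilon}$ gives the output guarantee. □

## C PROOF OF THE VALUE-ORACLE COMPLEXITY BOUNDS

*Proof of Theorem 4.1.* Choose $\eta\le\varepsilon_g/(2K\sqrt r)$ small enough that all difference points lie in $\mathcal N$. For a function with $K$-Lipschitz gradient, such as $F$ or $F^N$, the vector of centered differences is then within $K\eta\sqrt r\le\varepsilon_g/2$ of the reduced gradient.

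**Exact oracle.** Since $\nabla F_z$ is $K$-Lipschitz in $z$, we have $\|\nabla F^N-\nabla F\|\le K/N$. Hence $E_k\le K\Delta_k/N$. Taking $N=\lceil K/(\varepsilon_f\Delta_k)\rceil$ for polling makes $J_k$ certain. Taking $N=\lceil2K/\varepsilon_g\rceil$ for the gradient gives $\|G_k-g_k\|\le\varepsilon_g$.

**Stochastic oracle.** The variable $Y$ has mean $F(x')-F(x)$. The map $u_z$ is $O(z)$-Lipschitz on $\mathcal N$, and
$$\mathbb E|\widehat f(u,\xi)-\widehat f(u',\xi)|^2\le(L^2+D_2)\|u-u'\|^2.$$
Thus $\mathbb E[Y^2]\le K'\|x'-x\|^2$ for a constant $K'$.

For a nonempty poll, take $m=\lceil|\mathfrak D_k|K'/((1-p_f)\varepsilon_f^2\Delta_k^2)\rceil$ and put $Q_k=E_k/(\varepsilon_f\Delta_k^2)$. Bounding the largest squared error by the sum of the squared errors gives $\mathbb E[Q_k^2\mid\mathcal F_{k-1/2}]\le1-p_f$. Both requirements involving $J_k$ follow, because $\mathbf 1_{J_k^c}\le\mathbf 1_{J_k^c}Q_k\le Q_k^2$.

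For the gradient, take $m=\lceil4rK'/((1-p_d)\varepsilon_g^2)\rceil$ per coordinate. The bias is at most $\varepsilon_g/2$ and the total variance is at most $rK'/m$. Chebyshev's inequality gives $\|G_k-g_k\|\le\varepsilon_g$ with conditional probability at least $p_d$.

**Total cost.** Assumption 3.1 now holds in both models. We may assume $\varepsilon<L_f$, and then iteration $k$ makes $O(r^j(\Delta_k^{-j}+\varepsilon^{-j}))$ calls. The terms $r^j\varepsilon^{-j}$ sum to $O(r^j\varepsilon^{-2-j})$ in expectation by Theorem 3.2.

For the remaining terms we use an inverse-radius recursion, as Anonymous (2026) and Dzahini et al. (2026) do. On $\{T_\varepsilon>k\}$,
$$\mathbb E[\Delta_{k+1}^{-j}\mid\mathcal F_{k-1}]\le q\Delta_k^{-j}+(\theta\bar\delta)^{-j}.$$
The first term covers $\Delta_k\le\bar\delta$ by Lemma B.2, and the second covers $\Delta_k>\bar\delta$. So the nonnegative process $\Delta_k^{-j}+(\theta\bar\delta)^{-j}V_k/\mu$ has drift at most $-(1-q)\Delta_k^{-j}$ before $T_\varepsilon$. Telescoping as in (13) gives
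$$(1-q)\,\mathbb E\Big[\sum_{k<T_\varepsilon}\Delta_k^{-j}\Big]\le\delta_0^{-j}+\frac{V_0}{\mu(\theta\bar\delta)^j}=O(\varepsilon^{-2-j}).\qquad\square$$
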